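# Real Time Throughput Maximization with Arbitrary Weights: What is advance notice worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mottu showed that one machine can be scheduled competitively without preemption when weights are proportional to processing times and each job is announced a fixed multiple of its processing time before its release. That paper asks whether other definitions of notice can handle other weights.

We answer this for deterministic non-preemptive algorithms, and for every policy that sets the required notice from a job's processing time and weight. Let $H$ be the supremum of the weight that can be both announced and started while one job runs, relative to that job's weight. The optimal competitive ratio always lies between $\frac1{H+27/4}$ and $\frac1{H+1}$. For jobs with zero slack we achieve $\frac1{H+4}$, and for every finite $H$ we construct policies showing that the $4$ cannot be reduced.

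When every job's notice is at least the maximum processing time, the optimal ratio for arbitrary weights, processing times and deadlines is exactly $\frac14$. Our construction also shows that the known ratio $\frac14$ is optimal for $C$-benevolent weights, and for equal processing times, when the required notice is the job's own processing time. We place no limit on computation time.

## 1 Introduction

### 1.1 Our model

An input is a finite set of jobs. Job $J$ has a release time $r(J)$, a deadline $d(J)$, a processing time (or *length*) $p(J)>0$ and a weight $w(J)>0$. The algorithm learns these at the announcement time $a(J)\le r(J)$ and may use them from that instant on.

The job is *startable* at $s$ if $r(J)\le s\le d(J)-p(J)$. Starting it occupies the single machine during $[s,s+p(J))$ and earns $w(J)$. Each job can be run once. A job has *zero slack* if $d(J)=r(J)+p(J)$. Unless we say otherwise, algorithms are deterministic and never interrupt a job.

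### 1.2 Related Works

Woeginger [7] studied zero-slack jobs when a running job may be revoked. He obtained the optimal ratio $\frac14$ for *$C$-benevolent* weights, meaning $w=f(p)$ with $f$ convex, strictly increasing and $f(0)=0$. He also showed that arbitrary weights admit no constant ratio, and Canetti and Irani [3] showed this for randomized algorithms. When $p\le w\le kp$ and interrupted jobs may be resumed, the optimal ratio is $1/(1+\sqrt k)^2$, by Baruah et al. [1] and Koren and Shasha [4].

Zheng et al. [8] gave algorithms and negative results for weighted unit intervals with lookahead, including a way to trade preemption for lookahead. The equal-length case of our Theorem 8 lies in their model.

Mottu [5] introduced *$t$-advance-notice*, the requirement $r(J)-a(J)\ge t\,p(J)$. For proportional weights that paper gives a constant ratio for each $t>0$ and shows that no algorithm beats $\frac t{2t+1}$. It ends by asking about notice adapted to the weight function.

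The closest later work is by Borodin, He and Mottu [2]. They match $\frac t{2t+1}$ for $t<\frac12$. For $t\ge1$ they give $\frac14$-competitive algorithms for $C$-benevolent weights and for arbitrary weights with equal lengths. Their table of results leaves the optimality of both open. At $t=1$, proportional weights give only the negative bound $\frac13$ for the first class.

These positive results concern classes in which preemption already gives a constant ratio. For general weights there is no such preemptive algorithm to simulate. We instead maintain a tentative schedule, as is common in packet scheduling [6], and revise it using thresholds in the spirit of [4, 7]. Theorem 6 is Mottu's adversary in general form, and Lemma 7 starts from the recurrence behind the bounds of $\frac14$ in [1, 7].

### 1.3 Preliminary

As in [5], the competitive ratio of an algorithm is the lower limit of $\mathrm{Alg}/\mathrm{Opt}$ as $\mathrm{Opt}\to\infty$. Our positive bounds hold on every input. For each negative bound we describe one round, in which $\mathrm{Opt}$ is at least a fixed positive number. Repeating it in disjoint time windows gives the asymptotic statement.

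**Definition 1.** A *policy* is a nonempty set $\mathcal N$ of triples $(p,w,n)$ with $p,w>0$ and $n\ge0$. An input obeys $\mathcal N$ if every job $J$ has a triple $(p(J),w(J),n)\in\mathcal N$ with $r(J)-a(J)\ge n$. We write $\rho(\mathcal N)$ for the supremum of the ratios achievable on such inputs, and $\rho_0(\mathcal N)$ when all jobs also have zero slack.

For example, weight function $f$ with $t$-advance-notice is the policy $\{(p,f(p),tp):p>0\}$.

**Definition 2.** An *ambush* for length $p$ is a finite list of triples $(p_i,w_i,n_i)\in\mathcal N$, with repetition allowed, together with offsets $o_i$ such that
$$n_i<o_i<p\qquad\text{and}\qquad o_i+p_i\le o_{i+1}.$$
Let $h(p)$ be the supremum of $\sum_i w_i$ over these lists, including the empty one. The *surprise* of the policy is
$$H=\sup_{(p,w,n)\in\mathcal N}\frac{h(p)}w\in[0,\infty].$$

An ambush is a schedule whose jobs can all be announced after a job of length $p$ begins, and which all start before it ends. Theorems 3 and 6 show that every policy satisfies
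$$\frac1{H+27/4}\le\rho(\mathcal N)\le\frac1{H+1},\qquad \frac1{H+4}\le\rho_0(\mathcal N)\le\frac1{\max(1,H)}.$$

For a schedule $P$, let $w(P)$ be its weight and $\operatorname{end}(P)$ its last completion time, or $-\infty$ if it is empty. Let $P_{<y}$ and $P_{\ge y}$ consist of its jobs that start before $y$ and at or after $y$, respectively. A job is *pending* if it has been announced and the algorithm has not started it.

## 2 The Power of General Notice

### 2.1 An Algorithm for Every Policy

The algorithm keeps a *plan* $P$, which is a schedule of pending jobs with no start time in the past. Initially $P$ is empty.

**Algorithm 1: Replan, with parameters $\theta\ge1$ and $\tau>1$.** Whenever the machine is free, at time $s$, apply the first applicable rule. Repeat until a job is started or no rule applies.

1. **Switch.** Suppose $P$ plans a job $J$ at $s$, and let $Q=P\setminus\{J\}$. Suppose some schedule $T$ of pending jobs outside $P$ has all its start times in $[s,s+p(J))$ and satisfies
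$$w(T)>\tau\,w(J)+\theta\,w(Q_{<\operatorname{end}(T)}).$$
Set $P\leftarrow T\cup Q_{\ge\operatorname{end}(T)}$.
2. **Run.** If $P$ plans a job $J$ at $s$, start $J$ and remove it from $P$.
3. **Insert.** If a pending job $K\notin P$ is startable at $s$ and $w(K)>\theta\,w(P_{<s+p(K)})$, replace $P_{<s+p(K)}$ by $K$, planned at $s$.

A job that is due is therefore given up only for a known schedule that outweighs both it and the other planned jobs displaced. The algorithm does not need to know the policy.

**Observation 1.** Replan applies finitely many rules and ends with an empty plan.

*Proof.* The weight started so far plus $w(P)$ is the weight of a subset of the input. Switch and Insert strictly increase it. Run preserves it and happens at most once per job. For a fixed plan, $w(P_{<s+p(K)})$ is nondecreasing in $s$, so a rule can first become applicable only at a release, a completion or a planned start. Some rule applies at every planned start. ∎

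Call a job $K$ of a schedule $O$ *hidden* if, when $O$ starts $K$, the algorithm is running a job that it started strictly before $a(K)$.

**Lemma 2.** For any input and any schedule $O$, Replan with $(\theta,\tau)=(\frac32,\frac94)$ earns at least $\frac4{27}$ of the weight of the non-hidden jobs of $O$. On zero-slack inputs, Replan with $(\theta,\tau)=(1,2)$ earns at least $\frac14$ of that weight.

*Proof.* Put $(\kappa,\nu)=(1,2)$ in the first case and $(\kappa,\nu)=(0,1)$ in the second. In both,
$$\nu(\theta-1)=\kappa,\qquad \nu(\tau-1)=\kappa+\theta. \tag{1}$$
Delete the hidden jobs from $O$. If $\kappa=1$, also delete every job that the algorithm ever runs. Call the result $O'$.

We follow the algorithm while building a prefix $\pi$ of $O'$. When the algorithm starts a job on $[s,e)$, we append all jobs that $O'$ starts in $[s,e)$. Any other job of $O'$ is appended at its start time, after all rules at that time have been applied. Let $y=\operatorname{end}(\pi)$, and let $A$ be the weight the algorithm has started. We claim that throughout,
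$$w(\pi)-\kappa\,w(\pi\cap P)+\theta\,w(P_{\ge y})\le(\theta+\nu)\,w(P)+(\theta+\nu+\tau)A. \tag{2}$$
Here $\pi\cap P$ is the set of jobs common to both, regardless of their start times. Initially both sides are zero.

**Case 1: Insert.** Let $k$ be the weight removed from the plan. The plan gains $\Delta=w(K)-k>(\theta-1)k$. The value $w(P_{\ge y})$ grows by $\Delta$ if $y\le s$, and does not grow otherwise. By (1), the left side of (2) grows by at most $\kappa k+\theta\Delta\le(\theta+\nu)\Delta$.

**Case 2: Switch.** Let $e=s+p(J)$ and $k=w(Q_{<\operatorname{end}(T)})$. The plan gains
$$\Delta=w(T)-w(J)-k>(\tau-1)w(J)+(\theta-1)k.$$
If $y\ge e$, no job of $T$ enters $P_{\ge y}$. If $y<e$, all of $Q$ was in $P_{\ge y}$, so $w(P_{\ge y})$ grows by at most $w(T)-k=\Delta+w(J)$. In either event, by (1), the left side grows by at most
$$\kappa(w(J)+k)+\theta(\Delta+w(J))\le(\theta+\nu)\Delta.$$

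**Case 3: Run.** The right side grows by $\tau w(J)$. Let $N$ be the set of jobs appended to $\pi$, and let $Q=P\setminus\{J\}$. Removing $J$ from the plan does not increase the left side, because $J\notin O'$ when $\kappa=1$.

If $J\in N$, then slack is zero and $N=\{J\}$. The left side grows by at most $w(J)$.

Otherwise let $T=N\setminus Q$, which equals $N$ when slack is zero. The first two terms of (2) together grow by $w(T)$, so we may assume $T$ is nonempty. Its jobs are announced, since they are not hidden. They have not been started, by the definition of $O'$ or by zero slack. Since Switch did not apply,
$$w(T)\le\tau w(J)+\theta\,w(Q_{<\operatorname{end}(T)}).$$
The old value of $y$ was less than $s+p(J)$, and the new value is at least $\operatorname{end}(T)$. So all of $Q_{<\operatorname{end}(T)}$ leaves $P_{\ge y}$, and the left side grows by at most $\tau w(J)$.

**Case 4: $O'$ starts $K$ at a time $s$ when the algorithm stays idle.** If $K\in P$, then $\kappa=1$, since with zero slack $K$ would be due. The left side then does not grow. If $K\notin P$, then $K$ is pending and Insert did not apply, so $w(K)\le\theta\,w(P_{<s+p(K)})$. All of $P_{<s+p(K)}$ leaves $P_{\ge y}$, so again the left side does not grow.

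At the end, (2) gives $w(O')\le(\theta+\nu+\tau)\mathrm{Alg}$. The non-hidden weight is therefore at most $(\kappa+\theta+\nu+\tau)\mathrm{Alg}$. This coefficient is $\frac{27}4$ in the first case and $4$ in the second. ∎

**Theorem 3.** Every policy with surprise $H$ has $\rho\ge\frac1{H+27/4}$ and $\rho_0\ge\frac1{H+4}$.

*Proof.* Let $O$ be optimal, and suppose the algorithm starts $J$ at $s$. Consider the hidden jobs that $O$ starts during $J$. One with required notice $n$ is announced after $s$, so it starts after $s+n$. These jobs thus form an ambush for $p(J)$, and they weigh at most $Hw(J)$. Sum over $J$ and apply Lemma 2. ∎

### 2.2 An Optimal Algorithm for Full Notice

An input has *full notice* if $r(J)-a(J)\ge p(K)$ for all jobs $J,K$. Every policy with $H=0$ guarantees this. We now reach $\frac14$ on such inputs even when jobs have slack.

The difficulty is that the optimum may run our job later, after also collecting the jobs that it blocked for us. To account for this, we give partial value to one job that can wait.

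The state consists of:

- a *frontier* $x$;
- a pending *lead* $L$, planned on $[s,e)$ with $s\le x<e$;
- possibly a pending *reserve*, different from $L$, released by $x$ and startable at $e$.

Write $\ell=w(L)$ and let $b$ be the weight of the reserve. Missing jobs have weight $0$, and maxima over empty sets are $0$. We maintain $b\le2.5\ell$, and we put $\sigma=\ell+0.4b$.

The next decision is made at time $s$. By full notice, all jobs released before $e$ are known then.

A *block* is a possibly empty schedule $T$ of pending jobs with start times in $[x,e)$. It may use the lead and the reserve. Put $e_T=\max(e,\operatorname{end}(T))$. A pending job $K\notin T$ *follows* $T$ if it is released before $e$ and startable at $e_T$. Such a job is also startable at $e$. Define:

- $\sigma^*$, the maximum of $w(T)+0.4w(K)$ over blocks $T$, where $K$ follows $T$ or is missing;
- $u$, the maximum weight of a block that $L$ follows;
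- $R^*$, a heaviest job other than $L$ that follows the empty block, and $b^*=w(R^*)$.

The reserve is a candidate for $R^*$, so $b^*\ge b$. Hence
$$U:=1.4\ell+1.6b^*-0.8b\ \ge\ 1.4\ell+0.8b.$$

**Algorithm 2: Reserve.** Begin with $x=0$ and call Reset with a missing job. At each decision:

1. If $\sigma^*\ge2\sigma$, call Adopt$(T,K)$ for a pair attaining $\sigma^*$.
2. Otherwise, if $u>U$, call Adopt$(T,L)$ for a block attaining $u$.
3. Otherwise run $L$, set $x\leftarrow e$, and call Reset$(R^*)$.

*Adopt$(T,K)$.* Set $x\leftarrow e$. Run the jobs of $T$ that finish by $e$, at their times in $T$. If $T$ has a job $L'$ finishing after $e$ and $w(K)\le2.5w(L')$, make $L'$ the lead, at its time in $T$, and make $K$ the reserve. Otherwise call Reset$(K)$.

*Reset$(K)$.* If $K$ is missing, advance $x$ to the first time at or after $x$ when a pending job is startable, and let $K$ be that job. Make $K$ the lead, planned at $x$, with no reserve.

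Fix a schedule $O$. Let $O^+$ contain the jobs that $O$ starts at or after $x$ and that the algorithm has not started. With $A$ the weight started so far, and brackets denoting indicators, put
$$D=w(O\setminus O^+)-4A,\qquad \hat D=D+0.4\ell\,[L\in O^+].$$

**Lemma 4.** At each call Reset$(K)$ we have $D\le1.6w(K)$. At each decision, one of the following holds:

- (a) $\hat D\le2\sigma$;
- (b) $\hat D\le2.25\sigma$, and $O$ starts no job of $O^+$ before $e$.

*Proof.* We use induction, starting from $D=0$. The bound at a Reset gives (a) at the next decision. If that Reset advances the frontier, it passes no time at which a pending job is startable, so $D$ is unchanged.

Now consider a decision. Let $N$ be the block of jobs in $O^+$ that $O$ starts before $e$. Put $Z=O^+\setminus N$ and $z=\max(w(N),\sigma/4)$. Each of (a) and (b) implies
$$\hat D+w(N)\le2\sigma+z. \tag{3}$$
Every job of $Z$ released before $e$ follows both $N$ and the empty block. Let $v$ be the largest weight of such a job. Then $w(N)+0.4v\le\sigma^*$. Also $v\le\sigma^*$, because that job alone forms a block. It follows that
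$$z+0.4v\le\max(\sigma^*,2\sigma). \tag{4}$$

**Rule 3.** The new value of $D$ is $D+w(N)+\ell\,[L\in Z]-4\ell$. If $L\notin Z$, then (3) and (4) bound it by $4\sigma-4\ell=1.6b\le1.6b^*$. If $L\in Z$, then $L$ follows $N$, so $w(N)\le u\le U$ and hence $z\le U$. Now (3) bounds the new value by $2\sigma+U-3.4\ell=1.6b^*$.

**Rules 1 and 2.** Let $\beta$ be the weight run inside Adopt. Put $\ell'=w(L')$, $b'=w(K)$ and
$$S=\beta+\ell'+0.4b',\qquad E=D+w(N)+0.4\ell'\,[L'\in Z].$$
Running a job lowers $D$ by at least three times its weight. So the new $D$ is at most $E-3\beta$. If $L'$ becomes the lead, the new $\hat D$ is also at most $E-3\beta$. It is therefore sufficient to have
$$E\le2S+\beta. \tag{5}$$
Indeed, (5) gives $E-3\beta\le2(\ell'+0.4b')$, which is (a) if $L'$ becomes the lead. Otherwise $\ell'\le0.4b'$, and the bound is at most $1.6b'$, as Reset requires.

If $L'\in Z$ then $\ell'\le v$. So (3) and (4) give
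$$E\le2\sigma+\max(\sigma^*,2\sigma)-0.4\ell\,[L\in O^+]. \tag{6}$$
Under Rule 1, this yields $E\le2\sigma^*=2S$, proving (5).

Under Rule 2 we have $\sigma^*<2\sigma$, $b'=\ell$, $\beta=u-\ell'$ and
$$S=u+0.4\ell>1.8\ell+0.8b\ge1.8\sigma.$$

*Case 1: $L\in O^+$.* By (6), $E\le3.6\ell+1.6b\le2S$.

*Case 2: $L\notin O^+$ and $e_N\le e_T$.* Then $L$ follows $N$, so $z\le u$. By (3),
$$E\le2\ell+0.8b+u+0.4\ell'\,[L'\in Z].$$
If the last term vanishes, $u>1.4\ell+0.8b$ gives $E\le2S$. Otherwise $L'\ne L$ follows the empty block, so $\ell'\le b^*$. Using $u>U$, $b^*\ge b$ and $b\le2.5\ell$, we obtain
$$2S+\beta-E\ \ge\ 2u-1.2\ell-0.8b-1.4b^*\ \ge\ 1.6\ell+1.8b^*-2.4b\ \ge\ 0.$$

*Case 3: $L\notin O^+$ and $e_N>e_T$.* By (6), $E\le4\sigma\le2.25S$. This gives (5) if $\beta\ge S/4$. Otherwise $\ell'>0.75u-0.1\ell>0.4\ell$, so $L'$ exists and becomes the lead. The new $\hat D$ is at most $2.25S-3\beta\le2.25(\ell'+0.4b')$. In $O$, every job of $Z$ starts at or after $e_N$, which is after $L'$ ends. Thus (b) holds. ∎

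**Theorem 5.** Reserve is $\frac14$-competitive on inputs with full notice, for arbitrary weights, lengths and deadlines.

*Proof.* A decision that runs no job has $\beta=0$ and produces a new $\sigma$ of at least $S\ge1.8\sigma$. Since $\sigma$ is positive and bounded on a fixed input, there are finitely many decisions. The algorithm ends by waiting forever in a Reset with a missing job. At that point $O^+$ is empty, and $D\le0$ by Lemma 4. Hence $w(O)\le4\,\mathrm{Alg}$. ∎

## 3 The Limitations of General Notice

### 3.1 A Negative Result for Every Policy

**Theorem 6.** Every policy with surprise $H$ has $\rho\le\frac1{H+1}$ and $\rho_0\le\frac1{\max(1,H)}$.

*Proof.* Fix $(p,w,n)\in\mathcal N$ and an ambush for $p$ of weight $v$. Let $B\ge0$ bound every $o_i+p_i$. At time $0$, announce a job $J$ with length $p$, weight $w$, release $n$ and deadline $n+2p+B$. An algorithm that never starts $J$ earns nothing.

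Suppose it starts $J$ at $s$. Announce the $i$th ambush job at $s+o_i-n_i>s$, with release $s+o_i$ and zero slack. The algorithm can run none of these jobs. The optimum runs all of them and also runs $J$: at time $n$ if $s\ge n+p$, and at time $s+B$ otherwise. The ratio is $w/(w+v)$.

Giving $J$ zero slack instead yields a ratio of at most $w/\max(w,v)$. Finally, let $v/w$ tend to $H$. ∎

*Remark.* For each finite $H\ge1$, both bounds are attained by the policy $\{(1,1,0),(1,H,0)\}$, whose surprise is $H$. Take any algorithm that idles only when no pending job is startable. Each optimal job that it never runs starts during one of its jobs, and at most one starts during each. With zero slack this holds for every optimal job.

### 3.2 The Constant 4 Cannot Be Improved

Woeginger's adversary sees which job is running and then creates conflicts with it. Under full notice, all conflicts must be shown before the algorithm chooses. We therefore build a finite staircase of overlapping jobs in which every job is a bad first choice, given only the jobs that overlap or precede it.

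**Lemma 7.** For every $c\in(1,4)$ there are integers $m,M\ge1$ and numbers $w_i\ge0$ for $i\in\mathbb Z$, with $w_1>0$ and $w_i=0$ outside $\{1,\dots,M\}$, such that
$$\sum_{j\ge0}w_{i+m-j(m+1)}\ \ge\ c\,w_i\qquad\text{for all }i. \tag{7}$$

*Proof.* Fix $c'\in(c,4)$. Set $\Phi(k)=0$ for integers $k\le0$, set $\Phi(1)=1$, and for $k\ge1$ let
$$\Phi(k+1)=\max\{\Phi(k),\ c'(\Phi(k)-\Phi(k-1))\}.$$
While this sequence strictly increases, the ratios $q_k=\Phi(k+1)/\Phi(k)$ satisfy, for $k\ge2$,
$$q_k=c'(1-1/q_{k-1})\le\tfrac{c'}4\,q_{k-1}.$$
They cannot exceed $1$ forever. So two consecutive positive terms are equal, and the sequence is constant from then on.

Extend $\Phi$ linearly between integers. It is nondecreasing and Lipschitz. The inequality $\Phi(x+1)\ge c'(\Phi(x)-\Phi(x-1))$ holds at integers, and hence at all real $x$. Since $\Phi(x+1)\ge1$ for $x\ge0$, a large enough $m$ satisfies
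$$\Phi\left(x+\tfrac m{m+1}\right)\ge\tfrac c{c'}\,\Phi(x+1)\qquad\text{for all }x\ge0.$$
Put $w_i=\Phi(\frac i{m+1})-\Phi(\frac i{m+1}-1)$. This vanishes for $i\le0$ and for all large $i$. The sum in (7) telescopes to $\Phi(\frac{i+m}{m+1})$, which is at least $cw_i$. ∎

**Theorem 8.** No algorithm has ratio greater than $\frac14$ on zero-slack inputs with full notice. This holds even for equal lengths with arbitrary weights. It also holds for the single $C$-benevolent function $f(p)=e^p-1$.

*Proof.* Fix $c\in(1,4)$ and take $m,M,w_i$ from Lemma 7. Choose $0<\eta\le\delta$ with $(2M+1)\delta<1/m$, and any lengths $p_1,\dots,p_M\in[1,1+\delta]$. Define
$$s_i=2+\tfrac im\quad(1\le i\le m),\qquad s_{i+m}=s_i+p_i-\tfrac\eta2\quad(1\le i\le M).$$
Then $|s_i-2-i/m|\le M\delta$. Consequently the $s_i$ strictly increase and, whenever the indices are defined,
$$s_{i+m+1}>s_i+1+\delta,\qquad s_{i-1}+1+\delta<s_i+1. \tag{8}$$
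For each $i$ with $w_i>0$, let $J_i$ have release $s_i$, length $p_i$, weight $w_i$ and zero slack. Announce it at $s_i-1-\delta$, so that the input has full notice.

If the algorithm starts nothing on this input, we are done. Otherwise let $J_i$ be the first job it starts, and delete all jobs of index greater than $i+m$. By (8), these were not yet announced at $s_i$, so the algorithm still starts $J_i$. The remaining later jobs are all released during $J_i$. Hence $\mathrm{Alg}=w_i$.

By (8), jobs whose indices differ by at least $m+1$ are disjoint. The optimum can thus run all existing jobs with indices $i+m,\ i-1,\ i-1-(m+1),\dots$. By (7), $\mathrm{Opt}\ge cw_i$.

For equal lengths, take every $p_i=1$. For $f(p)=e^p-1$, use weights $\Lambda w_i$ and lengths $\ln(1+\Lambda w_i)$ for the jobs that exist. When $\Lambda$ is large, these lengths are within a factor $1+\delta$ of each other, and the construction applies with the shortest as the unit of time. Now let $c\to4$. ∎

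**Corollary 9.** The optimal ratio is exactly $\frac14$ for:

1. arbitrary weights and lengths with full notice;
2. arbitrary weights and equal lengths with $1$-advance-notice;
3. the class of $C$-benevolent weights with $1$-advance-notice.

*Proof.* Full notice implies $1$-advance-notice, so Theorem 8 gives all three negative bounds. Theorem 5 matches the first two. For the third, Borodin, He and Mottu give a $\frac14$-competitive non-preemptive algorithm for $C$-benevolent inputs with $t$-advance-notice whenever $t\ge1$ [2, Figure 1]. ∎

The loss from the staircase can be added to the loss from an ambush.

**Theorem 10.** For every $H\in[0,\infty)$ and $c\in(1,4)$, there is a finite policy with surprise exactly $H$ and $\rho\le\rho_0\le\frac1{H+c}$.

*Proof.* Use the staircase of Theorem 8 for some $c_1\in(c,4)$, with lengths $p_i=1+\varepsilon w_i$, where $\varepsilon=\delta/\max_j w_j$. Put $(p_i,w_i,1+\delta)$ in the policy whenever $w_i>0$. None of these triples can occur in an ambush for an allowed length. This settles $H=0$.

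For $H>0$, add one triple $(\eta,v,1)$, whose jobs we call *grains*. Only the empty ambush exists for length $\eta$. The largest ambush for $p_i$ has $k_i=\lceil\varepsilon w_i/\eta\rceil$ grains. Setting $v=H\min_{i:w_i>0}w_i/k_i$ therefore makes the surprise exactly $H$. As $\eta\to0$, we have $(k_i-2)v/w_i\to H$ for each of these finitely many $i$.

When the algorithm starts $J_i$, truncate the staircase as before. At $s_i+\eta/2$, announce $k_i-2$ zero-slack grains placed back to back from $s_i+1+\eta/2$. They end before $s_i+p_i-\eta/2=s_{i+m}$, so the algorithm misses them all.

By (8), the grains begin after all jobs of index less than $i$ have ended. The optimum can add them to its earlier schedule. For small $\eta$,
$$\mathrm{Opt}\ge c_1w_i+(k_i-2)v\ge(H+c)\,w_i=(H+c)\,\mathrm{Alg}.\qquad∎$$

Together with Theorem 3, this shows that the infimum of $\rho_0$ over policies with surprise $H$ is exactly $\frac1{H+4}$.

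### 3.3 How Much Notice Do Given Weights Need?

Let $\mathcal W$ be any nonempty set of allowed pairs (length, weight). For $C\ge1$ and $(q,v)\in\mathcal W$, define
$$g_C(q,v)=\sup\{p:\ (p,w)\in\mathcal W,\ \ v\max(1,p/q)>Cw\},$$
with $\sup\emptyset=0$. This is the greatest length of a job that $(q,v)$ beats by a factor above $C$, in weight or in weight per unit time.

**Theorem 11.** If $g_C$ is finite on $\mathcal W$, then requiring notice $g_C$ gives $\rho\ge\frac1{2C+27/4}$. Conversely, if a policy allows exactly the pairs in $\mathcal W$ and has $\rho\ge1/C$, then each of its triples $(q,v,n)$ has $n\ge\frac12g_{2C}(q,v)$.

*Proof.* Fix $(p,w)\in\mathcal W$. Under notice $g_C$, a job $(q,v)$ in an ambush for $p$ has $g_C(q,v)<p$. Hence $v\le Cw$ and $v\le Cwq/p$. All jobs of the ambush except the last have total length below $p$, so the ambush weighs at most $2Cw$. Apply Theorem 3.

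For the converse, Theorem 6 gives $H\le C$. If $p>2n$, then $\lceil(p-n)/q\rceil\ge\frac12\max(1,p/q)$ copies of $(q,v,n)$ form an ambush for $p$. So $v\max(1,p/q)\le2Cw$ for every $(p,w)\in\mathcal W$ with $p>2n$. This means $g_{2C}(q,v)\le2n$. ∎

For proportional weights on all positive lengths, $g_C(q,q)=q/C$, which recovers Mottu's definition. For $f(p)=p^\alpha$ with $0\le\alpha<1$ and unbounded lengths, $g_C$ is infinite, so no policy gives a constant ratio.

**Corollary 12.** Under $t$-advance-notice with $t>0$, the optimal ratio lies between $\frac1{H+27/4}$ and $\frac1{H+1}$, where $H$ is as follows and $\lambda=\frac t{1+t}$.

| Jobs | $H$ |
|---|---|
| $w=f(p)$, with $f$ $C$-benevolent | $\sup_{p>0}\sum_{j\ge0}f(\lambda^jp/t)\,/\,f(p)$ |
| $w=p^\alpha$, with $\alpha\ge1$ | $t^{-\alpha}/(1-\lambda^\alpha)$ |
| $p\le w\le kp$ | $k(1+1/t)$ |
| $w=1$ and $1\le p\le\Delta$ | $\max(0,\lceil\Delta-t\rceil)$ |

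*Proof.* The last job of an ambush for $p$ has length below $p/t$. The others end before $p$, and one that ends by $y$ has length at most $(1-\lambda)y$.

By induction, any $j$ of them that end by $y$ have total length at most $(1-\lambda^j)y$. Indeed, if the latest has length $q$, the total is at most $q+(1-\lambda^{j-1})(y-q)\le(1-\lambda^j)y$. Their lengths are thus weakly majorized by $(\lambda^jp/t)_{j\ge1}$. Karamata's inequality for increasing convex functions gives $h(p)\le\sum_{j\ge0}f(\lambda^jp/t)$.

For equality, take any finite number of the offsets $\lambda^jp'$, with lengths $\lambda^jp''/t$, and let $p''<p'<p$ tend to $p$. This proves the first two rows.

In the third row, an ambush weighs at most $k$ times its total length, whose supremum is $(1+1/t)p$. The bound is approached by ambush jobs of weight $k$ per unit time against a job with $w=p$. In the last row, offsets lie in $(t,\Delta)$ and are at least $1$ apart, and unit jobs attain the resulting count. ∎

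*Remark.* Taking $\alpha=1$ recovers the negative bound $\frac t{2t+1}$ of [5]. In the third row, when $t\ge k\ge12$, our ratio exceeds $1/(1+\sqrt k)^2$, the best possible with preemption and no notice [1, 4].

## 4 Conclusion, Open Problems and Extensions

For every policy with finite surprise, the adversary that ambushes a single job determines the reciprocal of the optimal deterministic ratio to within an additive $\frac{23}4$. Infinite surprise rules out any constant ratio. Theorem 11 turns this into an answer to the question in [5]: up to constants, a job's notice should be the length of the longest job that it greatly outweighs, in total or per unit time.

The best additive constant valid for all policies is exactly $4$ for zero slack. With slack it is exactly $4$ when $H=0$, but in general we only place it between $4$ and $\frac{27}4$. Particular policies can do better. For proportional weights, and for $C$-benevolent weights with $t\ge1$, the specialized guarantees in [2] are stronger than Theorem 3.

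We do not determine the exact ratio for $C$-benevolent weights when $t>1$. Our algorithms also solve offline throughput problems as subroutines, and we leave open which constants can be reached in polynomial time.
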